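# Global Energy Minimization for Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. showed that, among masked diffusion models (MDMs), the schedule $\alpha^\star_t=\sin^2(\frac\pi2\gamma_t)$ minimizes the kinetic, conditional kinetic and geodesic energies. We minimize instead over all probability flows and rate matrices that change one token at a time. When each context is weighted by its probability, which on MDMs only rescales the energies, we prove that the MDM with schedule $\alpha^\star$ is the unique global minimizer for every data distribution. The result comes with a stability bound of optimal order, and up to scale no other continuous weighting has this property. For the energies as originally defined, we classify all minimizers of the conditional kinetic energy. They reveal tokens sequentially and cost $\Theta(n^2)$ on $n$ tokens, against $\pi^2n2^{n-1}$ for the best MDM. We also determine the minimal kinetic energy of every data distribution up to a polynomial factor, and show that MDMs always exceed it by a factor exponential in $n$.

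## 1 Introduction

Masked diffusion models (MDMs) [6, 7] generate a sequence by revealing its tokens at random times, whose law is set by a mask schedule $\alpha_t$. Chen et al. [1] studied this process as a transport problem. Their main theorem [1, Theorem 3.6] states that $\alpha_t^\star=\sin^2(\frac\pi2\gamma_t)$ minimizes three energies with time weight $\gamma_t$.

Their proof compares this MDM with other schedules and, one token at a time, with other conditional paths and rates. Related results either fix the curve of distributions and optimize its speed [3, 4], or allow every state to jump to every other state [2]. A sequence sampler has many options that these comparisons do not cover. It can choose the order of generation adaptively, correlate positions, remask tokens or overwrite them. Is the MDM still optimal among all such samplers? Is it the only optimum? If it is not optimal, what is?

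The answers depend on one normalization, which cannot be detected by comparing MDMs with each other. The cost of changing a token is computed given its *context*, that is, the other $n-1$ tokens. The energies of [1] sum this cost over contexts, and one can instead average it. We treat both versions.

Our contributions are:

- We prove that the MDM with schedule $\alpha^\star$ is the unique, stable minimizer of the averaged energies over all single-token flows (Theorem 3.1). This contains the optimality statements proved in [1].
- We show that averaging is the only weighting of contexts for which this holds (Proposition 3.3).
- We find all global minimizers of the original conditional kinetic energy (Theorem 3.5).
- For the original kinetic energy, we prove an exponential gap with optimal base between MDMs and the minimum (Theorem 3.6). We also give a static formula for the minimum, accurate to a polynomial factor (Theorem 3.7).

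## 2 Background

### 2.1 Single-Token Flows and Masked Diffusion Models

**Discrete Probability Flows (DPFs).** A DPF on a finite graph consists of an absolutely continuous curve of distributions $(p_t)_{t\in[0,1]}$ and rates $Q_t(z,x)\ge0$ supported on the edges. Its flux $j_t(z,x)=p_t(z)Q_t(z,x)$ must be integrable and satisfy
$$\dot p_t(x)=\sum_{z\ne x}\big(j_t(z,x)-j_t(x,z)\big)\quad\text{for a.e. }t. \tag{1}$$
We identify DPFs that have the same $p_t$ and almost everywhere the same flux.

Let $\mathcal V$ be a set of $d\ge2$ clean tokens, let $\mathcal X=(\mathcal V\cup\{\mathrm M\})^n$, and let $o$ be the fully masked sequence. Two sequences are adjacent if they differ in exactly one position. This is the usual constraint on discrete diffusion samplers [2, 8]. For a data distribution $q$ on $\mathcal V^n$, let $\mathcal F(q)$ be the set of all DPFs on $\mathcal X$ from $\delta_o$ to $q$. A *conditional DPF* assigns a member of $\mathcal F(\delta_{x_1})$ to each $x_1\in\operatorname{supp}q$. No factorization over positions is assumed.

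**Masked Diffusion Models.** A *schedule* is an increasing bijection of $[0,1]$ that is absolutely continuous, as is its inverse. Let $|z|$ be the number of clean tokens of $z$, and let $q[z]$ be the probability that a sample of $q$ agrees with all of them. Write $z\to x$ if $x$ arises from $z$ by unmasking one token. The MDM with schedule $\alpha$ is
$$p_t(z)=\alpha_t^{|z|}(1-\alpha_t)^{n-|z|}q[z],\qquad j_t(z,x)=\frac{\dot\alpha_t}{\alpha_t}\,p_t(x)\,\mathbf 1_{z\to x}. \tag{2}$$
We fix a schedule $\gamma$ as the time weight. We call the MDM with $\alpha^\star_t=\sin^2(\frac\pi2\gamma_t)$ the *optimal MDM*, and denote its laws by $p_t^\star$.

### 2.2 Kinetic Energies and Their Normalization

We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition 2.1 (Weighted energies [1]).** The kinetic energy of a DPF is
$$\mathcal E_k=\int_0^1\frac1{\dot\gamma_t}\sum_{z\ne x}\frac{j_t(z,x)^2}{p_t(z)p_t(x)}\,dt .$$
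For a conditional DPF, the conditional kinetic energy $\mathcal E_c$ is the mean of $\mathcal E_k$ over $x_1\sim q$. The geodesic energy is
$$\mathcal E_g=\sum_i\mathbb E_{x_1}\int_0^1\frac4{\dot\gamma_t}\Big\|\partial_t\sqrt{p^i_{t|1}}\Big\|^2dt,$$
where $p^i_{t|1}$ is the law of token $i$ given $x_1$.

Write $(c,a)$ for the sequence with token $a$ in position $i$ and context $c$ elsewhere, and put $p_t(c)=\sum_ap_t(c,a)$. The cost incurred in this context is
$$\Lambda_t(i,c)=\sum_{a\ne b}\frac{j_t((c,a),(c,b))^2}{p_t(c,a)\,p_t(c,b)} .$$

**Definition 2.2 (Normalized energies).** For a function $\phi$ on $[0,1]$, put
$$\mathcal E^\phi=\int_0^1\frac1{\dot\gamma_t}\sum_{i=1}^n\ \sum_{c:\,p_t(c)>0}\phi(p_t(c))\,\Lambda_t(i,c)\,dt .$$
The choice $\phi\equiv1$ gives $\mathcal E_k$. The choice $\phi(u)=u$ defines the *normalized kinetic energy* $\bar{\mathcal E}_k$. For a conditional DPF, $\bar{\mathcal E}_c$ is the mean of $\bar{\mathcal E}_k$ over $x_1\sim q$.

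Thus $\bar{\mathcal E}_k$ divides the squared rate of a jump to $x$ by $p_t(x^i\mid x^{-i})$, where $\mathcal E_k$ divides it by $p_t(x)$. The two agree when $n=1$.

In an MDM, $p_t(c,\mathrm M)=(1-\alpha_t)p_t(c)$. Hence every context of positive probability has $\Lambda_t=\dot\alpha_t^2/(\alpha_t(1-\alpha_t))$. As in [1], all the energies are then multiples of one integral:
$$\bar{\mathcal E}_k=\bar{\mathcal E}_c=\mathcal E_g=nI,\qquad \mathcal E_c=n2^{n-1}I,\qquad \mathcal E_k=C_qI,\qquad I=\int_0^1\frac{\dot\alpha_t^2\,dt}{\dot\gamma_t\alpha_t(1-\alpha_t)}. \tag{3}$$
Here $C_q$ counts the pairs $(i,c)$ with $q[(c,\mathrm M)]>0$. The optimal MDM has $I=\pi^2$.

## 3 Main Results

### 3.1 The Optimal MDM Is the Unique Minimizer of the Normalized Energies

Let $W_1$ be the Wasserstein distance for the Hamming metric on $\mathcal X$.

**Theorem 3.1 (Global optimality, uniqueness and stability).** *For all $n,d,q,\gamma$ and every DPF in $\mathcal F(q)$,*
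$$\bar{\mathcal E}_k\ \ge\ n\pi^2+\frac1{16n}\,\sup_{t}W_1(p_t,p_t^\star)^2 .$$
*Moreover, $\bar{\mathcal E}_k=n\pi^2$ if and only if the DPF is the optimal MDM. Likewise, every conditional DPF has $\bar{\mathcal E}_c\ge n\pi^2$, with equality only for the conditional flows of the optimal MDM.*

By (3), restricting the theorem to MDMs shows that $\alpha^\star$ minimizes $\mathcal E_k$, $\mathcal E_c$ and $\mathcal E_g$ over schedules. The case $n=1$ gives the token-wise optimality of the path and of the rates. These are the statements proved in [1]. In Theorem 3.1, the independence of the masks and the absence of remasking are no longer assumptions. They follow from minimality.

The proof in Appendix C.1 shows that the excess energy controls how strongly the mask at one position depends on its context. The next example shows that the remainder has the right order in both $n$ and $W_1$.

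**Example 3.2.** Take $\gamma_t=t$ and the MDM with $\alpha_t=\sin^2(\frac\pi2t+\epsilon\sin\pi t)$, where $0<\epsilon<\frac12$. By (3), its excess energy is $2\pi^2n\epsilon^2$. Counting masks gives $W_1(p_{1/2},p^\star_{1/2})\ge\frac n2\sin2\epsilon$. So the constant $1/16$ cannot be replaced by any number above $2\pi^2$.

The normalization in Theorem 3.1 is forced, as we prove in Appendix C.2.

**Proposition 3.3 (Uniqueness of the normalization).** *Fix $d$ and $\gamma$. Let $\phi$ be continuous on $[0,1]$ and positive on $(0,1]$. The optimal MDM minimizes $\mathcal E^\phi$ over $\mathcal F(q)$ for all $n$ and $q$ if and only if $\phi(u)=\phi(1)u$.*

### 3.2 Minimizers of the Original Conditional Energy Are Sequential

We now return to $\phi\equiv1$. A *counter* is a DPF from $\delta_0$ to $\delta_n$ on the path graph $0-1-\dots-n$. Let $\ell_n^2$ be the least kinetic energy of a counter. It is attained and does not depend on $\gamma$ (Appendices A and B.1).

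**Definition 3.4 (Sequential flow).** Fix an ordering of the positions and a possibly empty family of disjoint pairs that are consecutive in it. Swap each pair independently, with its own fixed probability. Let $\nu_k$ be the law of $x_1$ with only the first $k$ positions of the resulting order revealed. The *sequential flow* driven by a counter with laws $\rho_t$ and flux $\iota_t$ is
$$p_t=\sum_k\rho_t(k)\nu_k,\qquad j_t(z,x)=\sum_{|k-l|=1}\iota_t(k,l)\,\nu_k(z)\nu_l(x).$$

With no swaps, the flow stays on a single autoregressive chain.

**Theorem 3.5 (Classification of conditional minimizers).** *The minimum of $\mathcal E_c$ over all conditional DPFs is $\ell_n^2$, and*
$$2n\ \le\ \ell_n\ \le\ \pi+2(n-1)\arccos\tfrac13 .$$
*A conditional DPF attains the minimum if and only if, for each $x_1\in\operatorname{supp}q$, it is a sequential flow driven by a counter of least energy.*

Since $2\arccos\frac13<2.47$, we have $\ell_n^2<\pi^2n^2\le\pi^2n2^{n-1}$ for all $n\ge2$. So the theorem of [1] cannot be extended to all flows without the normalization. The proof is in Appendix C.3.

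### 3.3 The Minimal Kinetic Energy of an Arbitrary Distribution

Let $\mathcal E_k^{\min}(q)$ be the minimum of $\mathcal E_k$ over $\mathcal F(q)$. Let $\mathcal E_k^{\rm MDM}(q)=\pi^2C_q$ be the kinetic energy of the optimal MDM.

**Theorem 3.6 (Exponential gap).** *For every $q$ and every $n\ge2$, we have $\mathcal E_k^{\rm MDM}(q)>\mathcal E_k^{\min}(q)$ and*
$$\frac{\mathcal E_k^{\rm MDM}(q)}{\mathcal E_k^{\min}(q)}\ \ge\ \frac n{56}\Big(1+\frac1d\Big)^{n-1}.$$
*For uniform $q$ the ratio is at most $n^2(1+1/d)^{n-1}$, so the base $1+1/d$ is optimal.*

The competitor that gives the displayed bound is an autoregressive sampler in a suitable fixed order (Appendix C.4).

To describe the minimum itself, let $N(x)$ consist of $x$ and its neighbors, and put $\Delta=|N(x)|=nd+1$. For distributions $\mu$ on $\mathcal X$, define
$$\Psi(\mu)=\sum_x\frac{\mu(x)}{\mu(N(x))},\qquad \Phi(q)=\inf\{\Psi(\mu):\ \mu\ge q/2\}.$$
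Roughly, $\Psi(\mu)$ counts the states that are not much lighter than their neighbors. It involves neither time nor rates.

**Theorem 3.7 (Static formula).** *For every $q$,*
$$\Phi(q)\ \le\ \mathcal E_k^{\min}(q)\ \le\ 216\,\pi^2n^2\Delta^2\,\Phi(q).$$

**Corollary 3.8.** *Let $S=\operatorname{supp}q$ and $q_{\min}=\min_{x\in S}q(x)$. Then*
$$\frac{|S|}{\Delta}\exp\Big(-2\sqrt{\log\Delta\,\log(2/q_{\min})}\Big)\ \le\ \mathcal E_k^{\min}(q)\ \le\ \pi^2n^2|S| .$$
*In particular, if $d$ is fixed and $q_{\min}\ge e^{-O(n)}$, then $\log\mathcal E_k^{\min}(q)=\log|S|+O(\sqrt{n\log n})$.*

The proofs are in Appendices C.5 and C.6. The last hypothesis holds for every fixed finite Markov source. For such data, left-to-right generation has the optimal exponential rate.

## 4 Examples

The table evaluates our results on three distributions. In each case the optimal MDM has $\bar{\mathcal E}_k=n\pi^2$, which is the global minimum of the normalized energy. The upper bounds in the last two rows come from (4) below, and the lower bound in the last row from Appendix C.4.

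| Data distribution | $\mathcal E_k^{\rm MDM}/\pi^2$ | $\mathcal E_k^{\min}/\pi^2$ |
|---|---|---|
| One sequence | $n2^{n-1}$ | $\ell_n^2/\pi^2=\Theta(n^2)$ |
| Uniform on the $d$ constant sequences | $n(1+d(2^{n-1}-1))$ | at most $(1+(n-1)\sqrt d)^2$ |
| Uniform on $\mathcal V^n$ | $n(d+1)^{n-1}$ | between $d^{n-1}/n$ and $12d^{n-1}$ |

The second row with $n=5$ and $d=2$ is one of the toy targets in [1]. There the optimal MDM costs $155\pi^2$, and left-to-right generation costs less than $45\pi^2$.

## 5 Related Work

**Energy and Geodesic Perspective.** Shaul et al. [2] introduced the kinetic energy with $\gamma_t=t$ and minimized it on a complete graph, where optimal paths are great circles in square-root coordinates. Jo and Hwang [5] related masking to these geodesics. Chen et al. [1] added the weight $\gamma$ and proved that the three energies are proportional on MDMs. Zhang and Syed [3] showed that the cosine schedule has constant Fisher–Rao speed along the MDM path, and Yang et al. [4] treated general prescribed paths. We know of no earlier work that minimizes these energies over all single-token flows on sequences.

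**Sampling Error.** Another line of work chooses schedules to control the error of unmasking several tokens in one step [16, 17, 18]. That objective is different from the energies studied here.

**Control Theory and Borrowed Tools.** Lemma B.1 identifies the minimization of $\mathcal E_k$ with the real quantum control problem of Boscain and Charlot [10]. In this picture, the conditional flow of the optimal MDM is perfect state transfer on the hypercube [12]. The counter problem is known in that literature. The three-level solution [9] corresponds to $\ell_2^2=3\pi^2$, and the numerical results of [11] correspond to $\ell_n\approx2.261\,n$ for large $n$. Our proofs use neither value. Boscain and Charlot conjectured that strictly abnormal minimizers do not occur, and Lemma B.5 proves the special case that we need.

Lemma B.2 is in the spirit of the retraction arguments of [15]. Lemma B.4 adapts amplitude amplification [13], as used in quantum rejection sampling [14].

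## 6 Conclusion

Among all single-token flows, the MDM with schedule $\sin^2(\frac\pi2\gamma_t)$ is characterized by having the least normalized kinetic energy. Without the normalization, MDMs are exponentially far from optimal, and the conditional minimizers are sequential.

**Limitation.** We have no closed form for $\ell_n$ in general, and we do not prove that the optimal counter is unique or never steps backward. The value $\mathcal E_k^{\min}(q)$ is determined only up to a polynomial factor. We make no claim about few-step sample quality.

## Appendix A. Notation and Conventions

The time change $\tilde p_{\gamma_t}=p_t$, $\tilde j_{\gamma_t}=j_t/\dot\gamma_t$ is a bijection of DPFs. It turns each energy with weight $\gamma$ into the same energy with weight $t$, and it preserves the classes of MDMs and of sequential flows. **We therefore take $\gamma_t=t$ in all proofs.**

On a finite graph, let $D(p,p')^2$ be the infimum of $\mathcal E_k$ over DPFs from $p$ to $p'$. Time reversal shows that $D$ is symmetric. Running flows of energies $E_1$ and $E_2$ for durations $\lambda$ and $1-\lambda$ costs $E_1/\lambda+E_2/(1-\lambda)$. Optimizing over $\lambda$ gives the triangle inequality for $D$.

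A *control* is a square-integrable family of real skew-symmetric matrices $A_t$ supported on the edges. We write $\|A\|^2=\sum_{\{x,z\}}A(x,z)^2$, counting each edge once.

We use the standard fact that the derivative of an absolutely continuous function vanishes a.e. on each level set.

## Appendix B. Proof of Auxiliary Lemmas

### B.1 Square-Root Coordinates

**Lemma B.1.**

*(a) If a DPF has finite kinetic energy, then $y=\sqrt p$ is absolutely continuous and solves $\dot y=Ay$ for a control with $4\int\|A\|^2\le\mathcal E_k$.*

*(b) If a complex unit vector $Y_t$ solves $\dot Y=AY$ for a control $A$, then $p_t(x)=|Y_t(x)|^2$ are the laws of a DPF with $\mathcal E_k\le4\int\|A\|^2$.*

*Proof.* (a) Put
$$A(x,z)=\frac{j(z,x)-j(x,z)}{2y(x)y(z)}.$$
Since the energy is finite, for a.e. $t$ the numerator vanishes whenever the denominator does. The energy bound follows from $(a-b)^2\le a^2+b^2$ for $a,b\ge0$.

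By (1), $\dot p(x)=2y(x)(Ay)(x)$. So the derivative of $\sqrt{p(x)+\epsilon}$ is bounded by $|(Ay)(x)|$, and letting $\epsilon\to0$ gives absolute continuity. The equation $\dot y(x)=(Ay)(x)$ is clear where $y(x)>0$. Where $y(x)=0$, both sides vanish a.e.

(b) Take $j(z,x)=\big[2A(x,z)\operatorname{Re}(\overline{Y(x)}Y(z))\big]_+$. The bracketed quantity is antisymmetric in $(x,z)$, so (1) holds. Each edge carries flux in at most one direction and costs at most $4A(x,z)^2$. ∎

It follows that the infimum defining $D$ is attained whenever it is finite. Indeed, a minimizing sequence has a subsequence along which the controls converge weakly in $L^2$ and, by Arzelà–Ascoli, the curves $y$ converge uniformly. The limit solves $\dot y=Ay$. Part (b) and weak lower semicontinuity of the norm then give a minimizer.

### B.2 Images of Flows

**Lemma B.2.** *Let $F$ be a map between graphs that sends adjacent vertices to adjacent or equal vertices. Given a DPF of finite kinetic energy, define*
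$$\rho(u)=\sum_{F(z)=u}p(z),\qquad \iota(u,v)=\sum_{F(z)=u,\ F(x)=v}j(z,x)\quad(u\ne v).$$
*This is a DPF of no greater kinetic energy. If the energies are equal, then for a.e. $t$ there is no flux inside any fiber of $F$, and*
$$j(z,x)\,\rho(u)\rho(v)=\iota(u,v)\,p(z)p(x)$$
*for all $z,x$ with $u=F(z)\ne v=F(x)$, whether or not $z$ and $x$ are adjacent.*

*Proof.* Summing (1) over a fiber gives (1) for the image. Cauchy–Schwarz over all pairs in $F^{-1}(u)\times F^{-1}(v)$ gives
$$\iota(u,v)^2\le\rho(u)\rho(v)\sum\frac{j(z,x)^2}{p(z)p(x)}.$$
Equality requires $j(z,x)$ to be proportional to $p(z)p(x)$. Flux inside a fiber contributes only to the original energy. ∎

### B.3 One Round of Moves

**Lemma B.3.** *Suppose $p'$ arises from $p$ when each $z\in\operatorname{supp}p$ distributes a fraction $f_z$ of its mass among its neighbors. Then $D(p,p')\le\pi\sqrt{\sum_zf_z}$.*

*Proof.* Let $\theta_z=\arcsin\sqrt{f_z}$, and let $\kappa(z,x)$ be the proportion of the moving mass that goes to $x$. Form a disjoint union of stars, one for each $z$. Put mass $p(z)\cos^2(\theta_zt)$ on the center and $p(z)\kappa(z,x)\sin^2(\theta_zt)$ on the leaf $(z,x)$.

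The edge to this leaf costs $4\theta_z^2\kappa(z,x)$, so the star costs $4\theta_z^2\le\pi^2f_z$. Apply Lemma B.2, mapping the center to $z$ and the leaf to $x$. ∎

Let $\mu$ be any distribution on $\mathcal X$, and fix an order of the positions. Let $N_k$ be the number of values that the first $k$ coordinates take on $\operatorname{supp}\mu$, with $N_0=1$. Generating one coordinate per round gives the autoregressive bound
$$D(\delta_o,\mu)\le\pi\sum_{k=0}^{n-1}\sqrt{N_k}\le\pi n\sqrt{|\operatorname{supp}\mu|}. \tag{4}$$

### B.4 Amplification

**Lemma B.4.** *If $q$ and $\nu$ are distributions on $\mathcal X$ with $q\le4\nu$, then $D(\delta_o,q)\le3D(\delta_o,\nu)$.*

*Proof.* Take a minimizing DPF from $\delta_o$ to $\nu$, and let $U$ be the time-one propagator of its control. Then $U$ is orthogonal and $U\delta_o=\sqrt\nu$. Put
$$\psi=\sqrt{\nu-q/4}+\tfrac{\mathrm i}2\sqrt q .$$
Entrywise $|\psi|^2=\nu$, so $\psi=\Theta\sqrt\nu$ for a diagonal unitary matrix $\Theta$. Let $V=\Theta U$, so that $V\delta_o=\psi$.

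By Lemma B.1(b) and the symmetry of $D$, applying $V$ or $V^{-1}$ to a complex unit vector $Y$ moves the distribution $|Y|^2$ by at most $D(\delta_o,\nu)$. The map $R(Y)=2\operatorname{Re}(Y(o))\,\delta_o-Y$ does not change $|Y|^2$.

Since $\operatorname{Re}\langle\psi,\bar\psi\rangle=\frac34-\frac14=\frac12$, we get
$$VR(V^{-1}\bar\psi)=2\operatorname{Re}\langle\psi,\bar\psi\rangle\,\psi-\bar\psi=\mathrm i\sqrt q .$$
Hence $D(\nu,q)\le2D(\delta_o,\nu)$, and the triangle inequality finishes the proof. ∎

### B.5 Positivity of Optimal Counters

**Lemma B.5.** *Every counter of least energy has $\rho_t(k)>0$ for all $0<t<1$ and $0\le k\le n$.*

*Proof.* On the path, the equation of Lemma B.1 reads
$$\dot y_k=u_{k-1}y_{k-1}-u_ky_{k+1},\qquad u_{-1}=u_n=0. \tag{5}$$
By part (b) of that lemma, every real solution from $\delta_0$ to $\pm\delta_n$ has $4\int|u|^2\ge\ell_n^2$. Call such a solution *optimal* if equality holds. By part (a), $\sqrt\rho$ is optimal. We first show that every optimal solution is real analytic.

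Apply the Lagrange multiplier rule to the smooth endpoint map $u\mapsto y(1)$, from $L^2$ to the unit sphere. The multiplier is a vector orthogonal to $y(1)$, and we transport it backward by the orthogonal propagator. This gives a solution $\lambda(t)\perp y(t)$ of (5) and a number $\chi\in\{0,1\}$, not both zero, such that
$$\chi u_k=h_k:=y_k\lambda_{k+1}-y_{k+1}\lambda_k\quad\text{a.e.},\qquad 0\le k<n .$$

Suppose $\chi=0$, and normalize $|\lambda|=1$. Consider
$$W=\sum_{k,l}\operatorname{sgn}(l-k)\,y_k^2\lambda_l^2 .$$
Under (5), the masses $y^2$ and $\lambda^2$ pass from $k$ to $k+1$ at rates $2u_ky_ky_{k+1}$ and $2u_k\lambda_k\lambda_{k+1}$. Therefore
$$\begin{aligned}\dot W&=2\sum_ku_k\big[\lambda_k\lambda_{k+1}(y_k^2+y_{k+1}^2)-y_ky_{k+1}(\lambda_k^2+\lambda_{k+1}^2)\big]\\&=2\sum_ku_kh_k\,(y_k\lambda_k-y_{k+1}\lambda_{k+1})=0 .\end{aligned}$$
But $\lambda\perp y$ gives $W(0)=1$ and $W(1)=-1$, a contradiction. So $\chi=1$ and $u=h$. Then $(y,\lambda)$ solves a polynomial differential equation and is analytic.

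Now suppose that an optimal solution has $y_k(t_0)=0$ with $0<t_0<1$. Changing the signs of $y_k$, $u_{k-1}$ and $u_k$ after time $t_0$ gives another optimal solution. Both solutions are analytic and they agree on $[0,t_0]$, so they coincide. Thus $y_k$ vanishes on $[t_0,1]$, and hence everywhere.

For $k\in\{0,n\}$ this contradicts the boundary conditions. For any other $k$, it makes $\sum_{l<k}y_l^2$ constant by (5), although this sum goes from $1$ to $0$. ∎

## Appendix C. Proof of Main Results

### C.1 Proof of Theorem 3.1

The optimal MDM has energy $n\pi^2$ by (3). Consider any DPF in $\mathcal F(q)$ with $\bar{\mathcal E}_k<\infty$. Put $\sigma_t=\dot\alpha^\star_t/\alpha^\star_t=\pi\cot(\pi t/2)$, and define the residual flux
$$r_t(z,x)=j_t(z,x)-\sigma_t\,p_t(x)\,\mathbf 1_{z\to x}.$$
We bound $r$ by the excess energy, and then bound $W_1$ by $r$.

**Step 1: the energy at one position.** Fix $i$. Let $\tau=((c,a),(c,b))$ range over the transitions at position $i$. Put $w_\tau=p(c,a)p(c,b)/p(c)$, so that $\sum_\tau w_\tau\le1$. Position $i$ contributes $\int e\,dt$ to the energy, where
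$$e=\sum_\tau j_\tau^2/w_\tau .$$
For a.e. $t$, we have $j_\tau=0$ whenever $w_\tau=0$. Set $\varepsilon_i=\int e\,dt-\pi^2$.

Let $\beta(c)$ be the conditional probability under $p_t$ that token $i$ is clean, given the context $c$. Let $\kappa$ and $V$ be the mean and variance of $\beta$ under the law of the context, and put $s=\sqrt{\kappa(1-\kappa)}$. Let $\mathcal U$ be the set of unmasking transitions at position $i$, and put $J=\sum_{\tau\in\mathcal U}j_\tau$. Then
$$\sum_{\tau\in\mathcal U}w_\tau=\mathbb E[\beta(1-\beta)]=s^2-V. \tag{6}$$
By (1), $\dot\kappa=J-J'$, where $J'\ge0$ is the total remasking flux at position $i$. Cauchy–Schwarz and (6) bound both $J$ and $J'$ by $s\sqrt e$. Hence $|\dot\kappa|\le s\sqrt e$.

Put $\theta=\arcsin\sqrt\kappa$. The functions $\arcsin\sqrt{\epsilon+(1-2\epsilon)\kappa}$ have derivatives bounded by $\sqrt e/2$. Letting $\epsilon\to0$ shows that $\theta$ is absolutely continuous and $4\dot\theta^2\le e$. Moreover, $2\dot\theta=\dot\kappa/s$ where $s>0$, and $\dot\theta=0$ a.e. where $s=0$.

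The function $\eta=\theta-\pi t/2$ vanishes at $t=0$ and $t=1$, and
$$4\int\dot\eta^2=4\int\dot\theta^2-\pi^2\le\varepsilon_i .$$
Thus $\varepsilon_i\ge0$, and Cauchy–Schwarz gives
$$|\eta_t|\le\tfrac12\sqrt{t(1-t)\,\varepsilon_i}. \tag{7}$$

**Step 2: completing the square.** Let $g=\pi/s$ where $s>0$, and $g=0$ otherwise. By (6),
$$R:=\sum_\tau\frac{(j_\tau-gw_\tau\mathbf 1_{\tau\in\mathcal U})^2}{w_\tau}=e-2gJ+g^2(s^2-V).$$
Since $J\ge\dot\kappa$, we get $R+g^2V\le e-4\pi\dot\theta+\pi^2$ a.e., including where $s=0$. Integration gives
$$\int_0^1(R+g^2V)\,dt\le\varepsilon_i. \tag{8}$$

**Step 3: bounding the residual.** For $\tau\in\mathcal U$ we have $w_\tau=(1-\beta(c))\,p(c,b)$. Using $\sum w_\tau\le1$ and $0\le\beta\le1$, we obtain
$$\sum_\tau|r_\tau|\le\sqrt R+\mathbb E\big[\beta\,|g(1-\beta)-\sigma|\big]\le\sqrt R+g\sqrt V+\kappa\,|g(1-\kappa)-\sigma| .$$
The last term equals
$$\pi\Big|\sin\theta\cos\theta-\sin^2\theta\cot\frac{\pi t}2\Big|=\frac{\pi\sin\theta\,|\sin\eta|}{\sin(\pi t/2)}\le\frac{\pi|\eta|}t .$$
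By (7), (8) and $\int_0^1\sqrt{(1-t)/t}\,dt=\pi/2$,
$$\int_0^1\sum_\tau|r_\tau|\,dt\le\Big(\sqrt2+\frac{\pi^2}4\Big)\sqrt{\varepsilon_i}\le4\sqrt{\varepsilon_i}.$$
Since $\sum_i\varepsilon_i=\bar{\mathcal E}_k-n\pi^2$, summing over the positions gives
$$\int_0^1\sum_{z\ne x}|r_t(z,x)|\,dt\le4\sqrt{n(\bar{\mathcal E}_k-n\pi^2)}. \tag{9}$$

**Step 4: from fluxes to laws.** At time $0$ the two laws agree, so fix $t_0\in(0,1]$ and a 1-Lipschitz function $f$ on $\mathcal X$. For $t\ge t_0$, let $f_t(x)$ be the mean of $f$ after each token of $x$ is independently kept with probability $\alpha^\star_{t_0}/\alpha^\star_t$ and masked otherwise. Using the same coins for two sequences shows that $f_t$ is 1-Lipschitz. Also,
$$f_{t_0}=f,\qquad\langle q,f_1\rangle=\langle p^\star_{t_0},f\rangle,\qquad\partial_tf_t(x)=-\sigma_t\sum_{z:\,z\to x}\big(f_t(x)-f_t(z)\big).$$
Together with (1), this gives
$$\frac d{dt}\langle p_t,f_t\rangle=\sum_{z\ne x}r_t(z,x)\big(f_t(x)-f_t(z)\big).$$
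The residual is supported on edges. Integrating over $[t_0,1]$ and applying Kantorovich duality therefore bounds $W_1(p_{t_0},p^\star_{t_0})$ by the left side of (9). This proves the inequality of the theorem.

If $\bar{\mathcal E}_k=n\pi^2$, then $p=p^\star$ and $r=0$ a.e., so the flux is that of (2) with $\alpha=\alpha^\star$. The conditional statement follows by taking $q=\delta_{x_1}$ and averaging over $x_1$. ∎

### C.2 Proof of Proposition 3.3

Sufficiency is Theorem 3.1. For necessity, take $n=2$. Let the two tokens be independent, each with law $(\lambda,1-\lambda)$ on two letters, where $0<\lambda<1$. Put
$$G(\theta)=\phi(\cos^2\theta)+\phi(\lambda\sin^2\theta)+\phi((1-\lambda)\sin^2\theta).$$
Consider the MDM with $\alpha_t=\sin^2\theta_t$, and let $t(\theta)$ be the inverse of $\theta_t$. Then
$$\mathcal E^\phi=8\int_0^{\pi/2}\frac{G(\theta)}{t'(\theta)}\,d\theta\ \ge\ 8\Big(\int_0^{\pi/2}\sqrt G\,d\theta\Big)^2 .$$
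Equality holds exactly when $t'$ is proportional to $\sqrt G$, and this choice is an admissible schedule. The optimal MDM has constant $t'$, so its minimality forces $G$ to be constant.

Put $\psi=\phi-\phi(0)$. Comparing $G(\theta)$ with $G(0)$ gives $\psi(u)+\psi(v)+\psi(w)=\psi(1)$ for all positive $u,v,w$ with sum $1$. By continuity, this also holds for nonnegative $u,v,w$. Comparing the triples $(u,v,w)$ and $(u+v,0,w)$ shows that $\psi$ is additive, and hence linear.

If $\phi(0)>0$, then $\phi$ lies between two positive constants. For a point mass $q$, the optimal MDM then costs at least $(\min\phi)\,\pi^2n2^{n-1}$ by (3). The flow in (4) costs at most $(\max\phi)\,\pi^2n^2$. This contradicts minimality for large $n$, so $\phi(0)=0$. ∎

### C.3 Proof of Theorem 3.5

The problem separates over $x_1$, so fix $x_1$.

**The minimum.** Apply Lemma B.2 with $F(z)=\#\{i:z^i=x_1^i\}$. Every DPF in $\mathcal F(\delta_{x_1})$ of finite energy maps to a counter, so its energy is at least $\ell_n^2$.

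In Definition 3.4, every state in $\operatorname{supp}\nu_k$ is adjacent to every state in $\operatorname{supp}\nu_{k+1}$. Direct substitution shows that a sequential flow satisfies (1) and has the same energy as its counter. So the minimum is $\ell_n^2$, and all the flows in the statement attain it.

**Bounds on $\ell_n$.** For any law $\rho$ on the path,
$$\sum_k\rho(k)\rho(k+1)\le\rho(\text{even})\,\rho(\text{odd})\le\tfrac14 .$$
The mean of a counter rises from $0$ to $n$. Hence Cauchy–Schwarz gives $n\le\int\sum_k\iota(k,k+1)\,dt\le\frac12\sqrt{\mathcal E_k}$, so $\ell_n\ge2n$.

For the upper bound, put $\mu_k=\frac12(\delta_k+\delta_{k+1})$. A rotation by $\pi/4$ in Lemma B.1(b) shows that $D(\delta_0,\mu_0)$ and $D(\mu_{n-1},\delta_n)$ are at most $\pi/2$.

Next take $u_{k-1}=u_k=\omega/\sqrt2$ in (5), with all other controls zero. This preserves $y_{k-1}+y_{k+1}$ and rotates the vector $\big((y_{k+1}-y_{k-1})/\sqrt2,\ y_k\big)$ by the angle $\omega$. For $\omega=\arccos\frac13$, it carries $(-\frac12,\frac1{\sqrt2})$ to $(\frac12,\frac1{\sqrt2})$, and therefore carries $\sqrt{\mu_{k-1}}$ to $\sqrt{\mu_k}$. Thus $D(\mu_{k-1},\mu_k)\le2\omega$ for $1\le k\le n-1$. The triangle inequality gives the stated bound.

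**All minimizers are sequential.** Let a DPF in $\mathcal F(\delta_{x_1})$ have energy $\ell_n^2$. Its image $(\rho,\iota)$ is a counter of least energy, and equality holds in Lemma B.2. By Lemma B.5, $\rho_t(k)>0$ on $(0,1)$ for every $k$. For $F(x)=k$, the equality conditions and (1) give
$$\dot p(x)=\frac{p(x)}{\rho(k)}\sum_{l=k\pm1}\big(\iota(l,k)-\iota(k,l)\big)=\frac{p(x)}{\rho(k)}\,\dot\rho(k).$$
Hence $p_t(x)=\rho_t(k)\nu_k(x)$ for fixed distributions $\nu_k$ on the fibers. The flux from $z$ in fiber $k$ to $x$ in fiber $l\ne k$ is $\iota_t(k,l)\nu_k(z)\nu_l(x)$. Continuity at the endpoints gives $\nu_0=\delta_o$ and $\nu_n=\delta_{x_1}$.

Each $\iota_t(k,k+1)$ is positive on a set of times of positive measure. Flux is supported on edges, so every state in $\operatorname{supp}\nu_k$ is adjacent to every state in $\operatorname{supp}\nu_{k+1}$. Any choice of one state from each support is therefore a walk of length $n$ from $o$ to $x_1$. Such a walk reveals one correct token at each step. We may thus identify the states in $\operatorname{supp}\nu_k$ with $k$-element sets of positions, and adjacency with inclusion.

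Suppose $\operatorname{supp}\nu_k$ contains two distinct sets $T$ and $T'$. Then $\nu_{k-1}$ is concentrated on $T\cap T'$, and $\nu_{k+1}$ is concentrated on $T\cup T'$. The only $k$-sets between these two are $T$ and $T'$. So each support has at most two elements, and no two consecutive supports both have two. This is the structure of Definition 3.4. ∎

### C.4 Proof of Theorem 3.6

**The gap.** Let $s_k$ be the mean size of the projection of $\operatorname{supp}q$ onto a uniformly random set of $k$ positions. Taking nested random sets shows that $s_k\le s_{k+1}\le ds_k$. Put $m=n-1$ and $B=\sum_{k=0}^m\binom mks_k$. Counting contexts gives
$$C_q=\sum_k(n-k)\binom nks_k=nB .$$
Averaging (4) over all orders and using Jensen's inequality gives
$$\mathcal E_k^{\min}(q)\le\pi^2\Big(\sum_{k=0}^m\sqrt{s_k}\Big)^2. \tag{10}$$
For $0\le r\le m$, Vandermonde's identity and the two inequalities for $s_k$ give
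$$B=\sum_{a,b}\binom ra\binom{m-r}bs_{a+b}\ge2^r\sum_b\binom{m-r}bs_b\ge2^r\Big(1+\frac1d\Big)^{m-r}s_{m-r}.$$
Since $d\ge2$, it follows that $s_{m-r}\le B(1+1/d)^{-m}(3/4)^r$. Insert this into (10) and use $(1-\sqrt3/2)^{-2}<56$. We get $\mathcal E_k^{\min}(q)\le56\pi^2B(1+1/d)^{-m}$, which is the claimed bound.

**Strictness.** We have
$$\Big(\sum_{k=0}^m\sqrt{s_k}\Big)^2\le n\sum_{k=0}^ms_k\le nB .$$
For $n\ge3$ the second inequality is strict. For $n=2$ the first is strict unless $s_1=s_0=1$. In that case $q$ is a point mass, and Theorem 3.5 gives $\ell_2^2<4\pi^2=\mathcal E_k^{\rm MDM}(q)$.

**Uniform data.** Here $C_q=n(d+1)^{n-1}$. Take any DPF in $\mathcal F(q)$ of finite energy, with $y$ and $A$ as in Lemma B.1. Put $a=\sqrt q$, $h=\langle a,y\rangle$ and $v=y-ha$, so that $|v|^2=1-h^2$. Then
$$\dot h=\sum_{\text{edges }\{x,z\}}A(x,z)\big(a(x)v(z)-a(z)v(x)\big).$$
Call the set of sequences with a given pair $(i,c)$ a *line*. Each edge lies in one line, each state lies in $n$ lines, and each line has $q$-mass at most $d^{1-n}$. Lagrange's identity on each line gives
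$$\sum_{\text{edges }\{x,z\}}\big(a(x)v(z)-a(z)v(x)\big)^2\le nd^{1-n}(1-h^2).$$
So $|\dot h|\le\|A\|\sqrt{nd^{1-n}(1-h^2)}$. Now $h$ starts at $0$ and ends at $1$. Integrating the derivative of $\arcsin h$ up to the first time at which $h=1$ gives $\int\|A\|\,dt\ge\frac\pi2\sqrt{d^{n-1}/n}$. Hence $\mathcal E_k^{\min}(q)\ge\pi^2d^{n-1}/n$, which gives the upper bound on the ratio. ∎

### C.5 Proof of Theorem 3.7

**Lower bound.** Take a DPF in $\mathcal F(q)$ of finite energy, with $y$ and $A$ as in Lemma B.1. Put
$$\bar p=\int_0^1p_t\,dt,\qquad\mu=\frac{\bar p+q}2,\qquad b(x)=\int_0^1\sum_zA(x,z)^2\,dt .$$
Every state has zero mass at time $0$ or at time $1$. Hence Cauchy–Schwarz gives
$$\mu(x)\le\max_tp_t(x)\le\Big(\int_0^1|\dot y(x)|\,dt\Big)^2\le b(x)\,\bar p(N(x))\le2b(x)\,\mu(N(x)).$$
Therefore $\Phi(q)\le\Psi(\mu)\le2\sum_xb(x)=4\int\|A\|^2\le\mathcal E_k$.

**Upper bound.** Let $\mu\ge q/2$ be a distribution. We first transport $\delta_o$ to a distribution $\nu\ge q/4$, and then apply Lemma B.4.

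*Step 1: removing very small masses.* Put $K=(d+1)^n=|\mathcal X|$, and let $\mu_0(x)$ be proportional to $K^{-|x|}$. The normalizing sum is at most $2$. Every $x\ne o$ has a neighbor that is $K$ times heavier, so $\Psi(\mu_0)\le2$.

On nonnegative measures, $\Psi$ is subadditive and invariant under scaling. Also $\Psi(\mu)\ge1$. Hence $\nu=(\mu+\mu_0)/2$ satisfies
$$\nu\ge q/4,\qquad\min_x\nu(x)\ge K^{-n}/4,\qquad\Psi(\nu)\le3\Psi(\mu).$$

*Step 2: building a forest.* Let $x^+$ be a state of greatest $\nu$-mass in $N(x)$, and put $r(x)=\nu(x)/\nu(x^+)$. Since $\nu(N(x))\le\Delta\,\nu(x^+)$,
$$\sum_xr(x)\le\Delta\Psi(\nu). \tag{11}$$
Call $x$ a *root* if $r(x)>1/(2\Delta)$. Otherwise make $x$ a child of $x^+$. Mass increases strictly from child to parent, so this defines a forest. It has three properties.

- There are at most $2\Delta^2\Psi(\nu)$ roots, by (11).
- The depth $H$ satisfies $(2\Delta)^H\le4K^n$, so $H\le n^2+1\le n^2\Delta$.
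- The mass $M(x)$ of the subtree at $x$ is at most $2\nu(x)$, because the children of a state together have at most half its mass.

*Step 3: reaching $\nu$.* First move $\delta_o$ to $\sum_{x\text{ root}}M(x)\delta_x$. By (4), this covers a distance of at most $\pi n\Delta\sqrt{2\Psi(\nu)}$.

Then, for $k=0,\dots,H-1$, let each state $z$ of depth $k$ send mass $M(x)$ to each of its children $x$. The fraction of its mass that $z$ sends is
$$f_z=\sum_{x\text{ child of }z}\frac{M(x)}{M(z)}\le2\sum_{x\text{ child of }z}r(x).$$
After the last round the distribution is $\nu$. By Lemma B.3, Cauchy–Schwarz and (11), these rounds cover a distance of at most
$$\pi\sqrt{2H\Delta\Psi(\nu)}\le\pi n\Delta\sqrt{2\Psi(\nu)} .$$
Thus $D(\delta_o,\nu)^2\le8\pi^2n^2\Delta^2\Psi(\nu)\le24\pi^2n^2\Delta^2\Psi(\mu)$.

By Lemma B.4, $D(\delta_o,q)^2\le9D(\delta_o,\nu)^2\le216\pi^2n^2\Delta^2\Psi(\mu)$. Taking the infimum over $\mu$ completes the proof. ∎

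### C.6 Proof of Corollary 3.8

The upper bound is (4). For the lower bound, take any distribution $\mu\ge q/2$. Define $x^+$ and $r(x)$ on $\operatorname{supp}\mu$ as in Appendix C.5, with $\mu$ in place of $\nu$. Put $L=\log(2/q_{\min})$ and $\zeta=\sqrt{L\log\Delta}$.

Call a state *heavy* if $r(x)>e^{-\zeta}$. As in (11), there are at most $\Delta e^\zeta\Psi(\mu)$ heavy states.

Start from any $x\in S$, where $\mu(x)\ge e^{-L}$, and iterate $x\mapsto x^+$. Each step from a state that is not heavy multiplies the mass by at least $e^\zeta$. So a heavy state is reached within $\lfloor L/\zeta\rfloor$ steps.

A Hamming ball of radius $k$ has at most $\Delta^k$ elements. Hence
$$|S|\le\Delta^{L/\zeta}\cdot\Delta e^\zeta\,\Psi(\mu)=\Delta e^{2\zeta}\,\Psi(\mu).$$
Taking the infimum over $\mu$ and applying the lower bound of Theorem 3.7 gives the claim. ∎
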